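# Fairness with Cluster Causal Graphs: Exact Adjustment Set Enumeration under Cycles and Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is uncertain, a predictor can be trained for interventional fairness by penalizing its worst unfairness over a list of adjustment sets. For graphs over clusters of variables, Chikahara (2026) builds this list from a local criterion for possible parent sets, assuming an acyclic cluster graph and no hidden confounding. We show that this criterion can reject the true parent set and can accept exponentially many impossible ones. We replace it with a polynomial-time criterion that is exact given the skeleton and suitably defined independence arcs. It covers joint interventions and background knowledge, and it permits cycles and certain hidden confounders away from the intervened clusters. The resulting list can be generated with polynomial delay, and for one intervened cluster no shorter list guarantees fairness. Finally, we prove that no polynomial-size summary, including the cluster CPDAG, determines the possible parent sets of every individual cluster Markov equivalence class.

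## 1 Introduction

Interventional fairness asks that the distribution of a prediction be unchanged by interventions on sensitive features (Salimi et al., 2019). Checking it requires causal knowledge that data only partly reveal. Recent methods therefore work with a *completed partially directed acyclic graph* (CPDAG), which represents a class of causal graphs (Li et al., 2024; Zuo et al., 2024).

Chikahara (2026), cited below as [Ch], carries this approach to the *cluster CPDAGs* of Anand et al. (2025), which are cheaper to learn. The central result, [Ch, Theorem 3.5], states a criterion for the possible parent sets of the sensitive cluster. A completion algorithm, which may fail, then turns them into adjustment sets. That paper leaves open how to use background knowledge and how to handle partitions that create cycles.

We ask: *Which adjustment sets are really needed, and can they be found without assuming that the whole cluster graph is acyclic?* Our **key contributions** are as follows.

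- We give a necessary and sufficient criterion for jointly possible parent sets, with background knowledge, assuming only that the intervened clusters lie on no cycle (Theorem 3.7). It yields a polynomial-delay enumeration that never fails (Theorem 3.8).
- We show that the list is optimal. For one intervened cluster, omitting any entry lets an almost maximally unfair predictor pass as exactly fair (Theorem 3.11).
- We determine how far exactness can go. Our criterion is exact for the class of all models with a given skeleton and arcs. Given a variable-level CPDAG, it is exact for that CPDAG (Theorem 3.9). By contrast, no criterion that reads only a cluster CPDAG is exact for every cluster Markov equivalence class (Corollary 4.2).

## 2 Preliminaries

### 2.1 Problem Setup

Features $\mathbf X$ are generated by a structural causal model (SCM) with independent exogenous variables and an acyclic variable-level graph $D$. A bidirected edge of $D$ denotes a shared exogenous variable. The features are partitioned into a set $\mathcal C$ of $d$ clusters. We identify a set of clusters with its union.

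The *targets* $\mathcal T\subseteq\mathcal C$ are the sensitive cluster $A$ and the admissible clusters, if any. They take finitely many values. A prediction $\hat Y$ is computed from $\mathbf X$ and independent randomness. It is *interventionally fair* if its law under $do(\mathcal T=\mathbf t)$ does not depend on the value given to $A$.

### 2.2 Cluster Causal Graphs

**Cluster graphs.** For distinct clusters $U,V$, the graph $G(D)$ has the edge $U\to V$ if some edge of $D$ between them has an arrowhead in $V$. Hidden confounding between two clusters thus counts as a 2-cycle. We write $\mathrm{pa}(V)$ for the parents of $V$ in $G(D)$. A set $Z\subseteq\mathcal C\setminus\{U,V\}$ *separates* $U$ and $V$ if it d-separates them in $D$ (Appendix A).

**Cluster CPDAGs.** In [Ch], both $D$ and $G(D)$ are DAGs. The *cluster Markov equivalence class* (MEC) consists of the graphs $G(D')$ for all such $D'$ having the same separations among clusters. The cluster CPDAG records their skeleton, their common orientations, and arcs and marks on triples.

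A triple $\langle U,C,V\rangle$ is *unshielded* if $C$ is adjacent to both $U$ and $V$, and these two are non-adjacent. Its arc is read from one separator $Z$ of $U$ and $V$ [Ch, Definition A.1]. It is $\mathsf{marg}$ if $C\in Z$, $\mathsf{cond}$ if $Z\cup\{C\}$ does not separate, and $\mathsf{never}$ otherwise.

**The existing criterion.** The *siblings* of $A$ are its neighbors along undirected edges. According to [Ch, Theorem 3.5], some member of the class has exactly the siblings in $S$ as parents if and only if:

1. any two non-adjacent members of $S$ have a $\mathsf{never}$ arc at $A$; and
2. no directed path leads from a sibling outside $S$ to one in $S$.

## 3 Proposed Method

### 3.1 Challenges in Cluster CPDAGs

Both directions of this criterion fail when arcs are read from minimal separators. Below, a lowercase variable belongs to the cluster with the same letter.

**Example 3.1 (impossible sets are accepted).** Let $D$ consist of a chain $u_1\to\dots\to u_k$ and disjoint edges $a_i\to u_i'$, with clusters $A,U_1,\dots,U_k$. The triples $\langle U_{i-1},U_i,U_{i+1}\rangle$ are $\mathsf{marg}$, and all unshielded triples centered at $A$ are $\mathsf{never}$.

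Moving the root of the chain and reversing the other edges preserves all separations. In this way every interval of the $U_i$, including the empty one, is the parent set of $A$ in an acyclic cluster graph, and every edge occurs in both directions. The criterion therefore accepts all $2^k$ subsets. We show after Theorem 3.7 that only the $1+k(k+1)/2$ intervals are possible.

**Example 3.2 (the true set is rejected).** Let $D$ consist of the path
$$u\leftarrow c_1\to a\leftarrow c_2\to v$$
and disjoint edges $u'-a'$ and $v'-a''$. The four orientations of the last two edges are Markov equivalent, and each gives an acyclic cluster graph. So $U$ and $V$ are siblings of $A$ and can both be parents.

However, $\emptyset$ separates $U$ and $V$ while $\{A\}$ does not. The arc at $A$ is $\mathsf{cond}$, and Condition 1 rejects $\{U,V\}$. Using this arc to orient $U\to A\leftarrow V$ would instead lose the other three parent sets.

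We thus need arcs that do not depend on a chosen separator, and a criterion that propagates constraints beyond $A$.

### 3.2 Adjustment Set Enumeration

#### 3.2.1 Assumptions and Patterns

The user chooses a set $\mathcal K$ with $\mathcal T\subseteq\mathcal K\subseteq\mathcal C$.

**Assumption 3.3.** No cluster of $\mathcal K$ lies on a directed cycle of $G(D)$.

**Assumption 3.4.** Conditional independence among clusters implies separation. Moreover, $P(T=t\mid\mathrm{pa}(T))>0$ almost surely for each target $T$ and value $t$.

The setting of [Ch] falls under $\mathcal K=\mathcal C$. The weakest choice, $\mathcal K=\mathcal T$, allows any cycles and confounders that put no target on a cycle. Some condition at the targets is needed: if a path $a_1\to v\to a_2$ leaves $A$ and returns, no set satisfies the back-door criterion for $(A,\hat Y)$.

The *skeleton* $H$ joins two clusters when no set separates them. Write $\mathrm{adj}(V)$ for the neighbors of $V$ in $H$. Let $\Gamma(V)=\{V\}$ if $V\in\mathcal K$, and otherwise let $\Gamma(V)$ be the connected component of $V$ in $H-\mathcal K$. Let $\Lambda(V)$ consist of $\Gamma(V)$ and its neighbors. A separator of $U$ and $V$ is *local* if it is contained in $\Lambda(U)$ or in $\Lambda(V)$.

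**Definition 3.5 (Pattern).** From now on, an unshielded triple $\langle U,C,V\rangle$ of $H$ is

- $\mathsf{marg}$ if $C$ lies in some inclusion-minimal local separator of $U$ and $V$;
- $\mathsf{cond}$ if $C$ lies in no local separator of $U$ and $V$;
- $\mathsf{never}$ otherwise.

A *pattern* consists of $\mathcal K$, $H$, these arcs, and any background statements "$C$ has a child in $W$" with $\emptyset\ne W\subseteq\mathrm{adj}(C)$. A graph $D$, with clusters of any sizes, is *compatible* with the pattern if it satisfies Assumption 3.3, has this skeleton and these arcs, and $G(D)$ satisfies the statements.

A statement with $|W|=1$ is a known edge orientation. One with $|W|=2$ is a known non-collider, shielded or not. We do not use the marks of a cluster CPDAG, but any valid statements obtained from them may be included.

#### 3.2.2 Parent Set Enumeration

A tuple $\sigma=(S_T)_{T\in\mathcal T}$ with $S_T\subseteq\mathrm{adj}(T)$ is *possible* if some compatible $D$ has $\mathrm{pa}(T)=S_T$ for every target. We translate the pattern and $\sigma$ into *rules* $W\Rightarrow C$, with *body* $W\neq\emptyset$ and *head* $C\notin W$.

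| Source | Rules |
|---|---|
| $\langle U,C,V\rangle$ is $\mathsf{marg}$ | $\{U,V\}\Rightarrow C$ |
| $\langle U,C,V\rangle$ is $\mathsf{cond}$ | $\{C\}\Rightarrow U$ and $\{C\}\Rightarrow V$ |
| $C$ has a child in $W$ | $W\Rightarrow C$ |
| $U\in S_T$ | $\{T\}\Rightarrow U$ |
| $V\in\mathrm{adj}(T)\setminus S_T$ | $\{V\}\Rightarrow T$ |

A set of clusters is *closed* if it contains the head of every rule whose body it contains. Let $\mathrm{cl}(Q)$ be the smallest closed set containing $Q$.

**Definition 3.6 (Knot).** A *knot* is a nonempty set $Q\subseteq\mathcal K$ in which every cluster is the head of a rule with body contained in $\mathrm{cl}(Q)$.

**Theorem 3.7 (Main theorem).** *For every pattern, a tuple $\sigma$ is possible if and only if the rules of the pattern and of $\sigma$ have no knot. Moreover, the possible tuples are all realized by pairwise Markov equivalent compatible DAGs on one set of variables.*

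Proofs are in Appendix B.

The obstructions sought in [Ch] are two kinds of knots: a $\mathsf{marg}$ triple at $A$ with both ends in $S$, and a directed cycle through $A$. Example 3.1, whose arcs are unchanged under Definition 3.5, has another kind. If $S$ is not an interval, take $U_i,U_j\in S$ with $j\ge i+2$ and no member of $S$ between them. Then $\{A,U_i,\dots,U_j\}$ is a knot.

For $\mathcal K=\mathcal C$ and no background statements, apply the theorem with $\mathcal T=\mathcal C$. It shows that the compatible cluster DAGs form one cluster MEC, which contains every cluster MEC with that pattern.

The witnesses use $1+2|\mathrm{adj}(C)|+r(C)$ variables in cluster $C$, where $r(C)$ counts the $\mathsf{marg}$ and $\mathsf{cond}$ triples containing $C$. If cluster sizes are prescribed, the criterion remains necessary. It is sufficient for sizes at least this large, by adding isolated variables.

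**Algorithm 1 (Knot test).**

1. Set $Q\leftarrow\mathcal K$.
2. If $Q=\emptyset$, return "no knot".
3. If every $C\in Q$ heads a rule with body in $\mathrm{cl}(Q)$, return the knot $Q$.
4. Delete from $Q$ a cluster that heads no such rule, and go to step 2.

Let $N$ be the total size of $H$ and the rules of the pattern. Let $e$ be the number of edges incident to targets, and let $\ell=\max_V|\Lambda(V)|$.

**Theorem 3.8.** *Algorithm 1 decides whether a knot exists in time $O(|\mathcal K|N)$, and in time $O(N)$ if $\mathcal K=\mathcal C$. The possible tuples can be listed without repetition using $O(e+1)$ calls between outputs. Under Assumptions 3.3 and 3.4, the skeleton and arcs can be learned with at most $d^{\ell+2}$ conditional independence tests among clusters.*

For $\mathcal K=\mathcal C$, the number $\ell$ is the maximum degree plus one. In this case an edge of $H$ is oriented $U\to V$ in all compatible graphs exactly when adding $\{U\}\Rightarrow V$ creates a knot. This gives, for patterns, the maximally oriented graph with background knowledge that [Ch, Section 6] asks for.

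#### 3.2.3 Graph Refinement

The refinement procedure of [Ch] can end at a variable-level CPDAG $\mathcal P$. Assumption 3.3 is still informative there, and the same criterion uses it exactly.

Let $\mathcal U$ be the undirected part of $\mathcal P$. In this subsection, two clusters are adjacent if an edge of $\mathcal P$ joins them. Replace the rules of the pattern by:

- $\{V\}\Rightarrow U$, if $\mathcal P$ has an edge $u\to v$ and $U\ne V$;
- $\{U,V\}\Rightarrow C$, if $C\notin\{U,V\}$ meets a chordless path of $\mathcal U$ with both ends in $U\cup V$. Here $U=V$ is allowed.

**Theorem 3.9.** *These rules can be computed in polynomial time. A tuple $\sigma$ is the parent tuple of a DAG represented by $\mathcal P$ and satisfying Assumption 3.3 if and only if these rules and those of $\sigma$ have no knot.*

### 3.3 Penalizing Worst-Case Unfairness

For any tuple $\zeta=(Z_T)_{T\in\mathcal T}$ with $Z_T\subseteq\mathcal C\setminus\{T\}$, let $P^\zeta_{\mathbf t}$ be the observational law $P$ reweighted by
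$$\prod_{T\in\mathcal T}\frac{\mathbf 1(T=t_T)}{P(T=t_T\mid Z_T)} \tag{1}$$
and normalized. The next statement is the truncated factorization formula. For acyclic cluster graphs it is due to Anand et al. (2023).

**Proposition 3.10.** *Under Assumptions 3.3 and 3.4, the true parent tuple $\sigma$ satisfies $P^\sigma_{\mathbf t}=P(\,\cdot\mid do(\mathcal T=\mathbf t))$.*

Hence the maximum of any unfairness measure over the possible tuples bounds the true unfairness. The kernel penalty of [Ch] can be used with the weights (1). The connection-mark hypothesis and the completion step of [Ch, Theorems 3.6 and 3.7] are not needed.

With several targets, the product in (1) matters. If $A\to M\to X^{\mathrm{ad}}$, then $M$ has law $P(M\mid a)$ under the joint intervention. A single adjustment set yields either $P(M)$ or $P(M\mid a,x^{\mathrm{ad}})$.

We next show that the list cannot be shortened. Say that $\zeta$ *matches* $\sigma$ if, for every target $T$, the sets $Z_T$ and $S_T$ contain the same members of $\mathrm{adj}(T)\setminus\mathcal T$.

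**Theorem 3.11.** *For every pattern and $\delta>0$ there is a strictly positive law $P$ with the following property. For each possible $\sigma$, there are a compatible SCM with parent tuple $\sigma$ that generates $P$ faithfully, and a binary predictor, such that:*

1. *changing the intervened value of $A$ can change the probability of $\hat Y=1$ by at least $1-\delta$;*
2. *$P^\zeta_{\mathbf t}(\hat Y=1)=1/2$ for every $\mathbf t$ and every $\zeta$ that does not match $\sigma$.*

If $\mathcal T=\{A\}$, an adjustment set matches at most one possible parent set. Any list that guarantees fairness for all compatible models is therefore at least as long as ours. For this $P$, the bound holds even if the list may depend on the whole observational law. With two targets, a list of tuples must be at least half as long.

## 4 Limits of Cluster CPDAGs

Several cluster MECs can share a pattern. One might hope to repair [Ch, Theorem 3.5] for each of them separately by using richer marks. This is impossible, because their possible parent sets can encode an arbitrary set family. In this section $D$ and $G(D)$ are DAGs, as in [Ch].

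**Theorem 4.1.** *Let $k\ge1$ and let $\mathcal F$ be any nonempty family of subsets of $\{1,\dots,k\}$. There is a cluster MEC on $2k+3$ clusters, among them $A,L_1,\dots,L_k$, such that*
$$\big\{\{i:L_i\in S\}\;:\;S\text{ is the parent set of }A\text{ in a member}\big\}=\mathcal F .$$
*In this class, $A$ has at most $4|\mathcal F|^2$ possible parent sets.*

**Corollary 4.2.** *Suppose a method summarizes each cluster MEC on $2k+3$ clusters in $s<2^k$ bits and computes from the summary a list containing all possible parent sets of $A$. Then it lists more than $2^{k-1}$ sets for some class that has at most $4(s+1)^2$.*

A cluster CPDAG has $O(d^3)$ triples, each carrying one arc and $O(d)$ bits of marks [Ch, Appendix A.2]. So every sound criterion based on it lists $2^{\Omega(d)}$ sets for some class that has only $O(d^8)$. This bound needs no complexity assumption. The construction may use exponentially many variables.

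## 5 Related Work

**Parent set enumeration.** Maathuis et al. (2009) enumerate possible parents in a CPDAG. Nandy et al. (2017) treat joint interventions, and Fang and He (2020) add background knowledge. Our background statements are the direct causal clauses of Fang et al. (2022). These works concern DAGs in which every unshielded triple is a known collider or non-collider.

Algorithm 1 descends from the sink removal of Dor and Tarsi (1992). For $\mathcal K=\mathcal C$, it is the feasibility test for AND/OR precedence constraints, and knots correspond to their generalized cycles (Möhring et al., 2004). What we add is that such constraints capture cluster models exactly, including those with cycles. The counting in Corollary 4.2 follows Carter et al. (1978).

**Cluster causal graphs.** Parviainen and Kaski (2017) and Wahl et al. (2024) show that faithfulness and the usual orientation rules can fail for groups. Independence arcs are due to Anand et al. (2025). Our $\mathsf{cond}$ arc adopts the unanimity rule of conservative PC (Ramsey et al., 2006). Our $\mathsf{marg}$ arc uses the principle that minimal separators consist of ancestors (Tian et al., 1998; Claassen and Heskes, 2011).

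Yvernes et al. (2025) give a causal calculus for a known cyclic cluster graph, whereas our graph is unknown. Anand et al. (R-149) and Li (2026) study cluster discovery with hidden confounders.

## 6 Conclusion

Knots characterize the parent sets compatible with a cluster pattern, with background knowledge and with cycles away from the targets. They yield an efficient enumeration of the adjustment sets that fairness requires.

Our guarantees assume correct independence tests. They also exclude a confounder between an ancestor and a descendant of a target, since this puts the target on a cycle. Removing these restrictions remains open.

## A Background on Variable-Level Graphs

An interior vertex of a walk is a *collider* if both incident edges have an arrowhead at it. A walk is *open* given $Z$ if its colliders lie in $Z$ and its other interior vertices do not. Two sets are d-separated by $Z$ exactly when no open walk joins them (Koster, 2002). By passing to a subwalk, we always assume that the interior of an open walk between $U$ and $V$ avoids $U\cup V$.

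We use four known facts.

- **(F1)** DAGs with the same skeleton and unshielded colliders are Markov equivalent (Verma and Pearl, 1990).
- **(F2)** The undirected part of a CPDAG is chordal. The represented DAGs are obtained exactly by orienting this part acyclically and without unshielded colliders (Andersson et al., 1997).
- **(F3)** A vertex is *simplicial* if its neighbors form a clique. In a chordal graph, every non-simplicial vertex lies on a chordless path between two simplicial vertices (Farber and Jamison, 1986).
- **(F4)** Every DAG has a strictly positive faithful law on binary variables (Meek, 1995).

## B Proofs

### B.1 Theorem 3.7

#### B.1.1 Lemmas

A *layering* for a set of rules is a chain of closed sets $\emptyset=B_0\subsetneq\dots\subsetneq B_q=\mathcal C$ in which each cluster of $\mathcal K$ is alone in its *layer* $B_i\setminus B_{i-1}$. Closedness means that the head of each rule is no later than the latest member of its body.

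**Lemma B.1.** *A layering exists if and only if there is no knot, and Algorithm 1 decides which holds.*

*Proof.* Suppose there are both a layering and a knot $Q$. Take the least $i$ with $Q\subseteq B_i$. Layer $i$ contains some $C\in Q$, so it equals $\{C\}$. Some rule with head $C$ has its body in $\mathrm{cl}(Q)\setminus\{C\}\subseteq B_{i-1}$. Then $C\in B_{i-1}$, a contradiction.

A set returned in step 3 is a knot by definition. It remains to build a layering when the algorithm returns "no knot".

We claim that $\mathrm{cl}(Q)\cap\mathcal K=Q$ throughout. This holds initially. When $C$ is deleted, $\mathrm{cl}(Q)\setminus\{C\}$ is closed by the choice of $C$. Hence
$$\mathrm{cl}(Q)\supsetneq\mathrm{cl}(Q)\setminus\{C\}\supseteq\mathrm{cl}(Q\setminus\{C\}),$$
which preserves the claim. Join these inclusions, starting with $\mathcal C\supseteq\mathrm{cl}(\mathcal K)$ and ending at $\mathrm{cl}(\emptyset)=\emptyset$. Each difference is either one cluster of $\mathcal K$ or disjoint from $\mathcal K$. Removing repetitions gives a layering. ∎

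For the next three lemmas, fix a compatible $D$. A set $B\subseteq\mathcal C$ is *ancestral* if no edge of $G(D)$ enters it. A *component* is a strongly connected component of $G(D)$. For a component $\Sigma$, let $\mathrm{pa}(\Sigma)$ be the set of clusters outside $\Sigma$ with an edge into it.

**Lemma B.2.** *If $B\supseteq Z\cup\{U,V\}$ is ancestral, every walk between $U$ and $V$ that is open given $Z$ stays in $B$.*

*Proof.* Every edge of $D$ between $B$ and its complement is directed out of $B$. A maximal segment of the walk outside $B$ thus receives an arrowhead at both ends and contains a collider. That collider is not in $Z$. ∎

**Lemma B.3.** *Order the components topologically. Let $V$ lie in the component $\Sigma$, and let $U\neq V$ lie in $\Sigma$ or earlier. For $Z\subseteq\mathcal C\setminus\{U,V\}$, put*
$$Z^*=(Z\cap\Sigma)\cup(\mathrm{pa}(\Sigma)\setminus\{U\}).$$
*If $Z$ separates $U$ and $V$, or if $U\notin\Sigma\cup\mathrm{pa}(\Sigma)$, then $Z^*$ is a local separator. In particular, every neighbor of $V$ in an earlier component belongs to $\mathrm{pa}(\Sigma)$.*

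*Proof.* Consider a walk from $V$ to $U$ that is open given $Z^*$. By Lemma B.2 it visits no component after $\Sigma$. If it leaves $\Sigma$, its first vertex outside is the tail of an edge into $\Sigma$. This vertex lies in $\mathrm{pa}(\Sigma)\subseteq Z^*\cup\{U\}$ and is not a collider, so it is the endpoint in $U$.

Thus $U\in\Sigma\cup\mathrm{pa}(\Sigma)$, and the interior of the walk lies in $\Sigma$. There $Z$ and $Z^*$ agree, so the walk is also open given $Z$. Either hypothesis excludes this, so $Z^*$ separates.

Clusters adjacent in $G(D)$ are adjacent in $H$. By Assumption 3.3, either $\Sigma=\{V\}$ or $\Sigma$ avoids $\mathcal K$. Hence $\Sigma\subseteq\Gamma(V)$ and $Z^*\subseteq\Lambda(V)$. ∎

**Lemma B.4.** *Every ancestral set $B$ is closed under the rules of the pattern.*

*Proof.* This is immediate for background statements.

Let $\langle U,C,V\rangle$ be $\mathsf{marg}$ with $U,V\in B$, and let $Z\ni C$ be a minimal local separator. A walk open given $Z\cap B$ stays in $B$ by Lemma B.2, so it would be open given $Z$. Hence $Z\cap B$ is a local separator. Minimality gives $C\in B$.

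Let $\langle U,C,V\rangle$ be $\mathsf{cond}$ with $C\in B$, and suppose $\{U,V\}\not\subseteq B$. Choose a topological order of the components that begins with those in $B$. By symmetry, assume that $U$ is not later than $V$. Then the component $\Sigma$ of $V$ lies outside $B$, so $C$ is an earlier neighbor of $V$. Lemma B.3 gives $C\in\mathrm{pa}(\Sigma)$. Since $U$ and $V$ are non-adjacent, some $Z$ separates them. Then $Z^*$ is a local separator containing $C$, a contradiction. ∎

#### B.1.2 Proof

*(⇒)* Let a compatible $D$ have parent tuple $\sigma$, and order its components topologically. The prefixes of this order are ancestral, so they are closed under the rules of the pattern by Lemma B.4. Each cluster of $\mathcal K$ is a component by itself. By Lemma B.3, $S_T$ is exactly the set of earlier neighbors of $T$, so the prefixes are also closed under the rules of $\sigma$. They form a layering, and Lemma B.1 excludes a knot.

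*(⇐)* Take a layering. Let $D$ be the disjoint union of the following *gadgets*, each on new variables:

- an isolated variable in each cluster;
- two edges between $U$ and $V$ for each edge $U-V$ of $H$, each a separate gadget;
- a path $u-c-v$ for each $\mathsf{marg}$ or $\mathsf{cond}$ triple $\langle U,C,V\rangle$.

Direct every edge between different layers toward the later layer. Inside a layer, direct the two copies of an edge of $H$ oppositely, direct edges of $\mathsf{marg}$ paths away from $c$, and direct edges of $\mathsf{cond}$ paths toward $c$. Since $D$ is a forest, it is a DAG.

The graph $G(D)$ has $U\to V$ exactly when $U-V$ is an edge of $H$ and $U$ is no later than $V$. Its cycles stay within layers, so Assumption 3.3 holds. The rules of the background statements make those statements true, and the rules of $\sigma$ give $\mathrm{pa}(T)=S_T$.

In a $\mathsf{cond}$ triple, neither end is later than $C$, so $c$ is a collider. In a $\mathsf{marg}$ triple, $C$ is no later than at least one end, so $c$ is not a collider. For non-adjacent $U,V$, the only gadgets meeting both are the paths of triples $\langle U,C,V\rangle$. So $Z$ separates $U$ and $V$ exactly when it contains the set $M$ of their $\mathsf{marg}$ centers and none of their $\mathsf{cond}$ centers.

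Consequently $M$ is the unique minimal separator, and it is local. For a $\mathsf{never}$ center $C$, the set $M\cup\{C\}$ is also a local separator. Pairs adjacent in $H$ are inseparable. Thus $D$ has the prescribed skeleton and arcs, and it is compatible.

The variables, skeleton and unshielded colliders of $D$ do not depend on the layering. The last claim follows from (F1). ∎

### B.2 Theorem 3.8

Correctness is Lemma B.1. A closure, together with the rules whose bodies it contains, is found in time $O(N)$ by keeping a count of the missing body members of each rule. There are at most $|\mathcal K|$ rounds.

If $\mathcal K=\mathcal C$, the proof of Lemma B.1 gives $\mathrm{cl}(Q)=Q$ throughout. For each cluster, count the rules that it heads with body in $Q$, and queue the clusters whose count is zero. Each rule is discarded at most once, so the total time is $O(N)$.

To enumerate, orient the $e$ edges one at a time in a depth-first search. The choice $U\to V$ adds the rule $\{V\}\Rightarrow U$, and a branch is discarded if it has a knot. A surviving branch has a layering. Each target is alone in its layer, so this layering orients all remaining edges and leads to a surviving leaf. The search therefore has no dead ends and makes $O(e+1)$ calls between leaves. By Theorem 3.7 its leaves are the possible tuples.

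To learn the pattern, start from the complete graph. For $j=0,1,\dots$, test every pair given every set of size $j$, and delete the separated pairs. Stop once $j$ is at least the value of $\ell$ computed in the current graph.

The current graph contains $H$, so this value is at least the true $\ell$. By Lemma B.3 every separable pair has a local separator, so the current graph equals $H$ after round $j=\ell$. The procedure stops then, having tested all local sets with at most $d^{\ell+2}$ tests. ∎

### B.3 Theorem 3.9

Fix $U,V$ and repeatedly delete simplicial vertices outside $U\cup V$ from $\mathcal U$. No vertex of a chordless path with both ends in $U\cup V$ is ever deleted. When the process stops, every surviving vertex outside $U\cup V$ lies on such a path by (F3). This computes the rules in polynomial time.

*(⇒)* By (F2), a chordless path of $\mathcal U$ has no collider in a represented DAG $D$. Each of its vertices is therefore an ancestor of an end. So the ancestral sets of $G(D)$ are closed under both kinds of rules. Every neighbor of a target is a parent or a child. Hence the components of $G(D)$, in topological order, form a layering for all the rules. Apply Lemma B.1.

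*(⇐)* Take a layering. We delete the variables one by one, from the last layer to the first. Suppose the remaining set $R$ satisfies $B_{i-1}\subsetneq R\subseteq B_i$. If all simplicial vertices of $\mathcal U[R]$ were in $B_{i-1}$, then (F3) and closedness would give $R\subseteq B_{i-1}$. So some simplicial vertex lies outside $B_{i-1}$. Direct its remaining undirected edges toward it and delete it.

This orients $\mathcal U$ acyclically and without unshielded colliders, which gives a represented DAG by (F2). No newly directed edge points to an earlier layer. By the first kind of rule, no directed edge of $\mathcal P$ does either. Assumption 3.3 follows, and the rules of $\sigma$ give $\mathrm{pa}(T)=S_T$. ∎

### B.4 Proposition 3.10

Since $D$ is acyclic, the structural equations express each component $\Sigma$ as a function of $\mathrm{pa}(\Sigma)$ and exogenous variables. Different components share no exogenous variable, since that would create a 2-cycle. The components thus form an acyclic SCM with independent noises. Each target $T$ is one of its nodes, with kernel $P(T\mid\mathrm{pa}(T))$. The intervention replaces these kernels by point masses (Pearl, 2009), which is multiplication by (1). ∎

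### B.5 Theorem 3.11

Use the gadgets of Appendix B.1.2, and make them independent under $P$. Fix $m\ge3$ and put $\varepsilon=1/m$.

- Isolated variables are uniform on $\{-1,1\}$. Let $a_0$ be the one in $A$.
- An edge gadget takes values in $\{1,\dots,m\}^2$. It is a uniform equal pair with probability $1-\varepsilon$, and a uniform unequal pair otherwise.
- A path gadget has a strictly positive faithful law, by (F4).

This law is Markov and faithful to every witness DAG of Theorem 3.7. So each witness carries an SCM that generates $P$ faithfully.

The weights (1) factor over gadgets, so the gadgets remain independent under $P^\zeta_{\mathbf t}$. For each edge $f=\{T,U\}$ of $H$ with $T\in\mathcal T$ and $U\notin\mathcal T$, choose one of its two gadgets. Let $\xi_f$ indicate that the two variables of this gadget agree.

If $U\in Z_T$, the variable in $U$ is uniform under $P^\zeta_{\mathbf t}$, and $\xi_f$ has mean $\varepsilon$. Otherwise that variable has its conditional law given the variable in $T$, and $\xi_f$ has mean $1-\varepsilon$. Hence $\eta_f=(\xi_f-\varepsilon)/(1-2\varepsilon)$ has mean $\mathbf 1(U\notin Z_T)$.

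Put $g_f=1-\eta_f$ if $U\in S_T$, and $g_f=\eta_f$ otherwise. Then $\prod_f g_f$ has mean $1$ if $\zeta$ matches $\sigma$, and mean $0$ otherwise. Also $|g_f|\le(1-\varepsilon)/(1-2\varepsilon)$. We may therefore define a predictor by
$$P(\hat Y=1\mid\mathbf X)=\frac12\Big(1+\kappa\,a_0\prod_f g_f\Big),\qquad \kappa=\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^{|E(H)|}.$$

Its mean is $1/2$ under every non-matching $\zeta$. By Proposition 3.10, its true interventional mean is $(1+\kappa a_0)/2$. Flipping $a_0$ changes this by $\kappa$, and $\kappa\ge1-\delta$ for large $m$. ∎

### B.6 Theorem 4.1

The clusters are $A,U,V$ and the *literals* $L_i,\bar L_i$ for $i\le k$. For $F\subseteq\{1,\dots,k\}$, let
$$\lambda(F)=\{L_i:i\in F\}\cup\{\bar L_i:i\notin F\},$$
and let $\bar\lambda(F)$ be the set of the other $k$ literals.

**Every $F\in\mathcal F$ occurs.** Order the clusters as $\lambda(F),A,\bar\lambda(F),U,V$. Let $D_F$ be the disjoint union of the following gadgets, with all edges directed forward:

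1. an edge for each pair of clusters other than $\{U,V\}$ and the pairs $\{L_i,\bar L_i\}$;
2. for each $i$, a path through $L_i,A,\bar L_i$, which is a directed path because $A$ lies between the two literals;
3. for each $E\subseteq\{1,\dots,k\}$ outside $\mathcal F$, a path
$$u\leftarrow w_k\leftarrow\dots\leftarrow w_1\to a\leftarrow w_1'\to v .$$

In the third gadget, $w_1,\dots,w_k$ lie in the clusters of $\bar\lambda(E)$ taken in order, and $w_1'$ lies in the cluster of $w_1$. Since $E\ne F$, the set $\bar\lambda(E)$ meets $\lambda(F)$. So the cluster of $w_1$ precedes $A$, and all displayed edges do point forward.

Thus $G(D_F)$ is acyclic and $\mathrm{pa}(A)=\lambda(F)$. Add isolated variables so that cluster sizes depend only on $k$. The separations are as follows.

- The pairs in item 1 are inseparable.
- $Z$ separates $L_i$ and $\bar L_i$ exactly when $A\in Z$, since only the second kind of gadget meets both.
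- $Z$ fails to separate $U$ and $V$ exactly when $A\in Z$ and $Z\cap\bar\lambda(E)=\emptyset$ for some $E\notin\mathcal F$.

These statements do not depend on $F$, and pairwise separations determine those between sets. So all the $G(D_F)$ lie in one cluster MEC.

**Nothing else occurs.** Let $D$ be any DAG with these separations and with $G(D)$ acyclic. Put $S=\mathrm{pa}(A)$. Each triple $\langle L_i,A,\bar L_i\rangle$ is $\mathsf{marg}$. By Lemma B.4, $A$ is an ancestor of $L_i$ or $\bar L_i$ in $G(D)$, so $S$ does not contain both.

We claim that $S$ meets $\bar\lambda(E)$ for every $E\notin\mathcal F$. Some walk between $U$ and $V$ is open given $\{A\}\cup\lambda(E)$. None is open given $\lambda(E)$, so this walk has a collider $a\in A$. Its two neighbors on the walk are parents of $a$, and hence are not colliders.

If both neighbors were endpoints, the walk would be $u\to a\leftarrow v$. It would be open given $\mathcal C\setminus\{U,V\}$, which is a separator. So one neighbor is an interior non-collider. It lies outside $\{A,U,V\}\cup\lambda(E)$, that is, in $\bar\lambda(E)$. This proves the claim.

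Now let $F=\{i:L_i\in S\}$ and $F'=\{i:\bar L_i\notin S\}$. As $S$ contains no pair $L_i,\bar L_i$, it is disjoint from $\bar\lambda(F)$ and from $\bar\lambda(F')$. The claim gives $F,F'\in\mathcal F$. Finally, $S$ is determined by $F$, $F'$ and $S\cap\{U,V\}$, so there are at most $4|\mathcal F|^2$ possibilities. ∎

### B.7 Corollary 4.2

Put $n=s+1$, and apply the method to the classes of Theorem 4.1 for all families $\mathcal F$ of size $n$. Suppose that every resulting list has at most $2^{k-1}$ entries. The image of a list under $S\mapsto\{i:L_i\in S\}$ must contain $\mathcal F$, so each summary serves at most $\binom{2^{k-1}}{n}$ families. Hence
$$\binom{2^k}{n}\le2^s\binom{2^{k-1}}{n}\le2^{s-n}\binom{2^k}{n}=\frac12\binom{2^k}{n},$$
a contradiction. Some class with at most $4n^2$ possible parent sets therefore receives a longer list. ∎
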